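# Which Ordering Cones Admit a BFGS Update? A Quasi-Newton Method for Uncertain Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-Newton methods for uncertain multiobjective problems ordered by a cone $K$ need Hessian approximations that are $K$-positive definite. In this article, we ask for which cones the BFGS update has an analogue that preserves this property. We show that a secant update which never increases the relative error exists if and only if $K$ is simplicial. For every other cone, every update can square the error, up to a constant factor, and the exponent two is sharp. Nevertheless, every cone has a canonical cone-preserving update, defined by a barrier, which is BFGS in the simplicial case and satisfies the Dennis–Moré condition. A version of it has a closed form for the three-dimensional Lorentz cone. For Lorentz cones of growing dimension, however, no polynomial-time cone-preserving scheme learns quadratics at a polynomial rate unless P = NP. Finally, we obtain a quasi-Newton method for problems with finitely many scenarios and an arbitrary ordering cone. Under a regularity assumption, we prove its global and superlinear convergence without any hypothesis on the generated approximations.

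## 1. Introduction

In an uncertain multiobjective optimization problem, each decision produces a set of outcomes, one for each scenario. Minmax robustness [2] compares these sets by the upper set less relation induced by an ordering cone $K$ [3]. For finitely many scenarios, the steepest descent method of Bouza et al. [4] for set optimization has led to a Newton method [5] and to the quasi-Newton method of Gupta et al. [1].

Newton's method for vector optimization is available for every ordering cone [7]. The convergence theory of BFGS, due to Povalej [8] and to Prudente and Souza [9, 10], concerns $K=\mathbb R^m_+$, where each objective has its own matrix. Other methods keep one matrix for a weighted sum of the objectives [11]. The papers [1, 6] use the BFGS formula with a general cone. In [1], the formula is asserted to preserve $K$-positive definiteness, and the boundedness and accuracy of the approximations are hypotheses of the superlinear convergence theorem. Read componentwise, the assertion fails even for a cone in the plane (Example 6.1).

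This raises the question of which cones have a BFGS update at all. We have not found it in the literature. The answer has three parts.

- BFGS never increases the relative error with respect to the unknown Hessian. This property goes back to Fletcher [12] and underlies the explicit rates in [13]. It can be achieved exactly for simplicial cones (Theorem 3.1).
- The variational property of BFGS extends to every cone (Theorem 4.1) and suffices for superlinear convergence (Theorem 5.2). To our knowledge, this is the first such result for nonpolyhedral cones that assumes nothing about the approximations.
- Polynomial cost does not extend to Lorentz cones, unless P = NP (Theorem 4.2).

Several ideas are borrowed. Fletcher [14] characterized BFGS as a log-determinant projection, and Kanamori and Ohara [15] studied other Bregman projections for scalar objectives. Potential-function analysis of BFGS is due to Byrd and Nocedal [16]. Lemma 3.1 is a quantitative relative of the Choquet–Meyer characterization of simplices [17]. The hard problems in Theorem 4.2 come from [22, 23].

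Section 2 fixes the notation. Section 3 characterizes the simplicial cones, and Section 4 studies the barrier update and its complexity. Section 5 gives the method and its convergence analysis. Section 6 contains examples, and Section 7 concludes.

## 2. Notation and Preliminaries

We write $[p]=\{1,\dots,p\}$ and denote the coordinate vectors by $\mathbf e_1,\mathbf e_2,\dots$. The cone $K\subset\mathbb R^m$ is closed, convex, pointed and solid, and $e\in\operatorname{int}K$ is fixed. We write $y\preceq z$ if $z-y\in K$, and $y\prec z$ if $z-y\in\operatorname{int}K$.

The set $W=\{w\in K^*:w^\top e=1\}$ is a compact base of the dual cone. The Gerstewitz function is
$$\Theta(z)=\min\{t:z\preceq te\}=\max_{w\in W}w^\top z .$$
It is sublinear and monotone, and $\Theta(z+te)=\Theta(z)+t$. The cone $K$ is *simplicial* if it is the image of $\mathbb R^m_+$ under an invertible linear map. Equivalently, $W$ is the convex hull of $m$ points.

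A *form* is a symmetric bilinear map $B:\mathbb R^n\times\mathbb R^n\to\mathbb R^m$. We write $B[u]=B(u,u)$, and $Bs$ is the $m\times n$ matrix of $B(s,\cdot)$. The forms with $B[u]\in K$ for all $u$ make up a closed, convex, pointed and solid cone $\mathcal C$. Its interior $\mathcal C_{++}$ consists of the *$K$-positive definite* forms, for which $B[u]\succ0$ whenever $u\ne0$. For forms, $A\preceq B$ means $B-A\in\mathcal C$. We put $E[u]=\|u\|^2e$.

**Definition 2.1.** The *relative error* of $B,H\in\mathcal C_{++}$ is
$$\varrho(B,H)=\min\{L\ge1:\ L^{-1}H\preceq B\preceq LH\}.$$

Its logarithm $\delta=\log\varrho$ is Thompson's metric. Closed $\delta$-balls are compact subsets of $\mathcal C_{++}$, and on each of them $\delta$ is Lipschitz equivalent to the norm distance.

**Definition 2.2.** A *secant pair* is a pair $(s,Y)\in\mathbb R^n\times\mathbb R^{m\times n}$ with $Ys\succ0$. We put
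$$\mathcal H(s,Y)=\{H\in\mathcal C_{++}:Hs=Y\}.$$
A *secant update* is any rule that assigns to $B\in\mathcal C_{++}$ and a secant pair a form $B_+\in\mathcal H(s,Y)$.

The set $\mathcal H(s,Y)$ is nonempty. Indeed, it contains $H[ts+v]=t^2Ys+2tYv+\beta\|v\|^2e$, where $v\perp s$, for large $\beta$. Each of its elements is the Hessian of a strongly $K$-convex quadratic that produces the data $(s,Y)$.

The uncertain problem has scenarios $U=\{\xi_1,\dots,\xi_p\}$ and twice continuously differentiable objectives $F_i=F(\cdot,\xi_i):\mathbb R^n\to\mathbb R^m$, with Jacobians $JF_i$. Its robust counterpart minimizes $F_U(x)=\{F_1(x),\dots,F_p(x)\}$ with respect to
$$F_U(y)\preceq^uF_U(x)\iff F_U(y)\subseteq F_U(x)-K.$$
An element $z\in F_U(x)$ is *maximal* if no other $z'\in F_U(x)$ has $z\preceq z'$, and *weakly maximal* if no $z'\in F_U(x)$ has $z\prec z'$. Let $\mathcal I(x)$ be the set of $i$ with $F_i(x)$ maximal, and let $\omega(x)$ be the number of maximal elements.

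**Definition 2.3.** A point $\bar x$ is *regular* [1, 4] if all weakly maximal elements of $F_U(\bar x)$ are maximal and $\omega$ is constant near $\bar x$. It is *stationary* if no $d$ satisfies $JF_i(\bar x)d\prec0$ for all $i\in\mathcal I(\bar x)$.

This notion of stationarity agrees with that of [1] when no two maximal scenarios have the same outcome.

## 3. Conditions for an Error-Monotone Update

If $K$ is not simplicial, the secant equation determines a signed combination of curvatures, any one of which may be arbitrarily small. The next lemma makes this precise.

**Lemma 3.1.** *Let $n\ge2$, and suppose that $K$ is not simplicial. There are a secant pair $(s,Y)$, a form $A\in\mathcal H(s,Y)$, and finitely many forms $A_j\in\mathcal C$, reals $\lambda_j$ and linear functionals $\ell_j\ge0$ on $\mathcal C$ such that*

(i) *$A_js=Y$, $A_j\preceq A$ and $\ell_j(A_j)=0$ for every $j$;*

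(ii) *$\sum_j\lambda_j\ell_j(X)=1$ for every form $X$ with $Xs=Y$.*

*Proof.* Let $W_0$ be the set of points of $W$ that are farthest in $W$ from some point of $\mathbb R^m$. Suppose that $|W_0|\le m$. Then $\operatorname{conv}W_0\ne W$, so some $v$ satisfies $\max_Wv^\top w>\max_{W_0}v^\top w$. For large $t$, the points of $W$ farthest from $-tv$ then lie outside $W_0$, a contradiction.

Hence $W_0$ contains a minimal linearly dependent set $w_0,\dots,w_r$. Distinct points of $W$ are not proportional, so $r\ge2$. Write $w_0=\sum_{j\ge1}\alpha_jw_j$, with all $\alpha_j\ne0$.

For $b\in\mathbb R^m$, put $b_j=w_j^\top b$. The numbers $b_1,\dots,b_r$ can be prescribed freely. As a quadratic form in them, $b_0^2-\sum_{j\ge1}\alpha_jb_j^2$ contains the nonzero term $2\alpha_1\alpha_2b_1b_2$. We may therefore choose $b$ and scale the linear dependence so that
$$\sum_j\lambda_jw_j=0,\qquad\sum_j\lambda_jb_j^2=-1.\tag{3.1}$$

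Let $w_j$ be farthest from $o_j$. Then $\|w-w_j\|^2\le2(o_j-w_j)^\top(w-w_j)$ for $w\in W$, and so
$$(w^\top b)^2\le b_j^2+2b_j(w-w_j)^\top b+2\|b\|^2(o_j-w_j)^\top(w-w_j).$$
Since $w^\top e=1$, the right side equals $w^\top c_j$ for some $c_j\in\mathbb R^m$. Thus $w^\top c_j\ge(w^\top b)^2$ on $W$, with equality at $w_j$.

For $c\in\mathbb R^m$, define
$$H_c[u]=u_1^2e+2u_1u_2b+u_2^2c+\sum_{i\ge3}u_i^2e .$$
For $w\in W$, we have
$$w^\top H_c[u]=(u_1+u_2w^\top b)^2+u_2^2\big(w^\top c-(w^\top b)^2\big)+\sum_{i\ge3}u_i^2 .$$
Take $s=\mathbf e_1$ and $Y=H_cs$, which does not depend on $c$. Let $A_j=H_{c_j}$, and let $A=H_{te}$ with $te\succ c_j$ for all $j$. Finally, put
$$\ell_j(X)=w_j^\top X[\mathbf e_2-b_j\mathbf e_1].$$
Then (i) holds. If $Xs=Y$, then $\ell_j(X)=w_j^\top X[\mathbf e_2]-b_j^2$, and (ii) follows from (3.1). ∎

**Theorem 3.1.** *Let $n\ge2$.*

(i) *If $K$ is simplicial, some secant update satisfies $\varrho(B_+,H)\le\varrho(B,H)$ for all data and all $H\in\mathcal H(s,Y)$.*

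(ii) *If $K$ is not simplicial, there are $c_K>0$ and a secant pair $(s,Y)$ with the following property. For each $L>1$ there is $B\in\mathcal C_{++}$ such that, for every $B_+\in\mathcal H(s,Y)$, some $H\in\mathcal H(s,Y)$ satisfies*
$$\varrho(B,H)=L,\qquad\varrho(B_+,H)\ge L+c_KL(L-1).$$

(iii) *For every $K$, some secant update satisfies $\varrho(B_+,H)\le2\varrho(B,H)^2$ for all data and all $H\in\mathcal H(s,Y)$.*

*Proof.* (i) This is Fletcher's property. Choose coordinates in which $K=\mathbb R^m_+$, and let $y^l$ be the $l$th row of $Y$. The BFGS update of the $l$th component is
$$B_+^l[u]=\min_tB^l[u+ts]+\frac{(u^\top y^l)^2}{s^\top y^l}.$$
The same identity holds with $H$ in place of both $B$ and $B_+$. Comparing the two gives the claim.

(ii) Take the objects of Lemma 3.1, and put
$$B=L^{-1}A,\qquad H^{(j)}=L^{-2}A+(1-L^{-2})A_j .$$
Every $H$ among $A$ and the $H^{(j)}$ lies in $\mathcal H(s,Y)$ and satisfies $L^{-2}A\preceq H\preceq A$ and $H[s]=A[s]$. Hence $\varrho(B,H)=L$.

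Given $B_+$, let $L\tau$ be the largest value of $\varrho(B_+,H)$ over these forms. Put $a_j=\ell_j(A)$, so that $\ell_j(H^{(j)})=L^{-2}a_j$. Comparing $B_+$ with $A$ and with $H^{(j)}$ gives
$$\frac{a_j}{L\tau}\le\ell_j(B_+)\le\frac{\tau a_j}{L}.$$
Let $P=\sum_{\lambda_j>0}\lambda_ja_j$. Lemma 3.1(ii) for $X=A$ gives $\sum_{\lambda_j<0}|\lambda_j|a_j=P-1\ge0$. The same identity for $X=B_+$, together with $1/\tau\ge2-\tau$, gives
$$L\le P\tau-\frac{P-1}{\tau}\le(2P-1)\tau-2(P-1).$$
Thus $\tau\ge1+c_K(L-1)$ with $c_K=1/(2P-1)$.

(iii) Choose $B_+\in\mathcal H(s,Y)$ with $\varrho(B_+,B)$ at most twice its infimum. Then
$$\varrho(B_+,H)\le\varrho(B_+,B)\,\varrho(B,H)\le2\varrho(B,H)^2.\qquad∎$$

Part (ii) assumes no continuity, invariance or rank condition on the update. For a polyhedral cone, one can of course keep a separate BFGS matrix for each facet. The theorem shows that these matrices cannot always be replaced by a single form with the same guarantee.

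## 4. Barrier Update and Its Complexity

We now measure the error differently. Let $\Phi$ be a $\nu$-logarithmically homogeneous self-concordant barrier for $\mathcal C$. Put $S_B=-\nabla\Phi(B)$ and $\|Z\|_B^2=\nabla^2\Phi(B)[Z]$. We use the following standard facts [18, Chapter 2]:

- $\Phi(tB)=\Phi(B)-\nu\log t$, and $\nabla^2\Phi$ is positive definite.
- $S_B\in\mathcal C^*$ and $\langle S_B,B\rangle=\nu$. In particular, $\Phi$ is nonincreasing for $\preceq$.
- $-\|Z\|_BB\preceq Z\preceq\|Z\|_BB$ for every form $Z$ (Dikin's inclusion).

Such a barrier always exists. The *universal barrier*
$$\Phi(B)=\log\int_{\mathcal C^*}\exp(-\langle S,B\rangle)\,dS$$
is one, with $\nu=mn(n+1)/2$; see [19] and [20, Section 2.1]. If $K$ has $f$ facets with inner normals $w_j$, one may instead use $-\sum_j\log\det(w_j^\top B)$, with $\nu=fn$.

**Definition 4.1.** Let $D(X,B)=\Phi(X)-\Phi(B)+\langle S_B,X-B\rangle$. The *barrier update* is
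$$B_+=\operatorname{argmin}\{D(X,B):X\in\mathcal H(s,Y)\}.$$

**Lemma 4.1.** *For $B,G,H,X\in\mathcal C_{++}$,*

(i) $D(X,B)\ge\delta^2/(2+\delta)$, *where* $\delta=\delta(X,B)$;

(ii) $D(G,B)+2\nu\le\varrho(G,H)^2\,\big(D(H,B)+2\nu\big)$.

*Proof.* (i) Choose $w\in W$ and $u\ne0$ such that $t=w^\top X[u]/w^\top B[u]$ satisfies $|\log t|=\delta$. Put $Z=X-B$. For $\theta\in[0,1]$, Dikin's inclusion gives $\|Z\|_{B+\theta Z}\ge|t-1|/(1+\theta(t-1))$. By Taylor's formula,
$$D(X,B)\ge\int_0^1\frac{(1-\theta)(t-1)^2}{(1+\theta(t-1))^2}\,d\theta=t-1-\log t\ge\exp(-\delta)-1+\delta\ge\frac{\delta^2}{2+\delta}.$$

(ii) From $D(H/2,B)\ge0$ we get $\langle S_B,H\rangle\le2D(H,B)+2\nu$. With $L=\varrho(G,H)$, it follows that
$$D(G,B)-D(H,B)\le\nu\log L+(L-1)\langle S_B,H\rangle\le2(L-1)\big(D(H,B)+2\nu\big).$$
Since $2L-1\le L^2$, the claim follows. ∎

For $0<\epsilon\le1$, call $B$ *$\epsilon$-accurate along $s$* for $H$ if $(1-\epsilon)H[s]\preceq B[s]\preceq(1+\epsilon)H[s]$.

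**Theorem 4.1.** *For every $K$, the barrier update is a well-defined secant update with the following properties.*

(i) *$D(H,B)=D(H,B_+)+D(B_+,B)$ for all $H\in\mathcal H(s,Y)$.*

(ii) *With the universal barrier, it commutes with linear changes of coordinates in $\mathbb R^n$ and $\mathbb R^m$. For $K=\mathbb R^m_+$, it is the componentwise BFGS update.*

(iii) *Let $G_k,H\in\mathcal C_{++}$ satisfy $\sum_k\delta(G_k,H)<\infty$. Let $B_{k+1}$ be the update of $B_k$ for the pair $(s_k,G_ks_k)$, with arbitrary $s_k\ne0$ and $B_0\in\mathcal C_{++}$. Then*
$$\sup_k\delta(B_k,H)<\infty,\qquad\sum_k\frac{\|(B_k-H)s_k\|^2}{\|s_k\|^2}<\infty .$$

(iv) *If moreover $G_k=H$ and $\varrho(B_0,H)\le L$, then $B_k$ fails to be $\epsilon$-accurate along $s_k$ for at most $20\nu L/\epsilon^2$ indices $k$.*

*Proof.* The function $D(\cdot,B)$ is strictly convex, and its sublevel sets are compact in $\mathcal C_{++}$ by Lemma 4.1(i). Hence $B_+$ exists and is unique.

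(i) The difference of the two sides is $\langle S_B-S_{B_+},H-B_+\rangle$, which vanishes by optimality.

(ii) A linear isomorphism between cones changes the universal barrier by a constant, and so preserves $D$. For $K=\mathbb R^m_+$, the barrier is $-\frac{n+1}2\sum_l\log\det B^l$ plus a constant. The problem then separates into the problems of minimizing $\operatorname{tr}((B^l)^{-1}X)-\log\det X$ subject to $Xs=y^l$. Their solutions are the BFGS updates [14].

(iii) Put $V_k=D(H,B_k)+2\nu$, $D_k=D(B_{k+1},B_k)$ and $L_k=\varrho(G_k,H)$. Lemma 4.1(ii), used twice, and (i) for $G_k$ give
$$V_{k+1}\le L_k^2\big(D(G_k,B_k)+2\nu-D_k\big)\le L_k^4V_k-D_k .$$
Hence $V_k+\sum_{j<k}D_j\le V_0\prod_jL_j^4<\infty$. By Lemma 4.1(i), $\delta(B_k,H)$ is bounded and $\sum_k\delta(B_{k+1},B_k)^2<\infty$. It remains to note that
$$(B_k-H)s_k=(B_k-B_{k+1})s_k+(G_k-H)s_k .$$

(iv) By (i), $\sum_kD_k\le D(H,B_0)\le\nu\log L+\nu(L-1)\le2\nu L$. We have $B_{k+1}[s_k]=H[s_k]$, so a failure at $k$ implies $\delta(B_{k+1},B_k)\ge\log(1+\epsilon)\ge\epsilon/2$. Then $D_k\ge\epsilon^2/10$ by Lemma 4.1(i). ∎

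The barrier update solves a convex problem, whereas BFGS is a formula. We next show that, in general, no cheap substitute exists. Consider the Lorentz cones
$$K=\{(t,z)\in\mathbb R\times\mathbb R^{m-1}:t\ge\|z\|\},\qquad e=(1,0).$$

**Definition 4.2.** A *polynomial scheme* is a deterministic algorithm that receives $m$, $n$ and any list of rational secant pairs $(s_j,Y_j)_{j<k}$. It returns a rational form $B_k\in\mathcal C$ in time polynomial in $m$, $n$ and the encoding length of the list. It has *mistake bound* $q=q(m,n,L,\epsilon)$ if, whenever $Y_j=Hs_j$ for all $j$ and $\varrho(H,E)\le L$, the form $B_k$ fails to be $\epsilon$-accurate along $s_k$ for at most $q$ indices.

A scheme may use the whole history and need not satisfy the secant equation. Like BFGS, it must stay in the cone for all secant pairs. By Theorem 4.1(iv), a polynomial mistake bound is attainable if running time is ignored.

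**Theorem 4.2.** *For the Lorentz cones, the following hold.*

(i) *Unless P = NP, no polynomial scheme has a mistake bound polynomial in $m,n,L,1/\epsilon$.*

(ii) *Under the exponential time hypothesis, there is no fixed $L>1$ for which a polynomial scheme has a mistake bound polynomial in $m,n,1/\epsilon$.*

*Proof.* Suppose that such a scheme exists. Given a rational form $A$ with values in $\mathbb R^{m-1}$, put
$$\|A\|=\max_{\|u\|=1}\|A[u]\|,\qquad H[u]=(\|u\|^2,A[u]).$$
Call $\mathbf e_i$ and $\mathbf e_i+\mathbf e_j$, for $i<j$, the test vectors. Run the following polynomial-time test.

Reject if $H[s]\succ0$ fails for a test vector $s$. Otherwise, as long as the current $B_k$ is not $\epsilon$-accurate along some test vector $s$, give the scheme the pair $(s,Hs)$. Accept if no such vector remains after at most $q$ pairs, and reject otherwise.

If $\|A\|\le1-1/L$, then $\varrho(H,E)\le L$, so the test accepts.

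Conversely, suppose that it accepts, and put $Z=B_k-H$. For each test vector, $\epsilon H[s]\pm Z[s]\in K$. Since $K$ is self-dual, these two vectors have a nonnegative inner product, so
$$\|Z[s]\|\le\epsilon\|H[s]\|\le\sqrt2\,\epsilon\|s\|^2 .$$
Polarization gives $\|Z(\mathbf e_i,\mathbf e_j)\|\le2\sqrt2\,\epsilon$, and hence $\|Z[u]\|\le2\sqrt2\,n\epsilon$ for unit vectors $u$. As $H[u]+Z[u]\in K$, we obtain $\|A\|\le1+4n\epsilon$.

(i) Take a graph on $[n]$ with clique number $\kappa$, and an integer $2\le r<n$. Let $A[u]=t(u_iu_j)$, with one component for each edge $ij$. By the Motzkin–Straus theorem [21],
$$\|A\|=t\sigma_\kappa,\qquad\sigma_\kappa^2=\tfrac12(1-1/\kappa).$$
Note that $\sigma_{r+1}/\sigma_r\ge1+1/(3n^2)$. Choose $L=20n^2$, $\epsilon=1/(20n^3)$, and a rational $t$ of polynomial size with $1-2/L\le t\sigma_r\le1-1/L$. If $\kappa\le r$, the test accepts. If $\kappa>r$, then
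$$\|A\|\ge\Big(1-\frac1{10n^2}\Big)\Big(1+\frac1{3n^2}\Big)>1+4n\epsilon,$$
and it rejects. Thus the test solves the clique problem.

(ii) With $\epsilon=1/(4n)$, the test separates $\|A\|\le1-1/L$ from $\|A\|>2$. For a matrix $M$, let $A[u]=t((Mu)_l^2)_l$. Then $\|A\|=t\|M\|_{2\to4}^2$, where $\|M\|_{2\to4}=\max_{\|u\|=1}\|Mu\|_4$. Trying powers of two for $t$ determines $\|M\|_{2\to4}$ within a constant factor in polynomial time. The exponential time hypothesis excludes this [23, Theorem 2.5]. ∎

## 5. Quasi-Newton Method and Its Convergence Analysis

The line search of [1] tests only maximal scenarios, and this permits cycling. For $F_{1,2}(x)=(x\pm1)^2$ with exact Hessians, it alternates between $1$ and $-1$. We therefore assign a ceiling to every scenario.

For $i\in[p]$, let $z_i(x)$ minimize $\Theta(F_i(x)-z)$ over the maximal elements $z$ of $F_U(x)$. Then $F_i(x)\preceq z_i(x)$, with equality for $i\in\mathcal I(x)$. Define
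$$\psi_x(y)=\max_i\Theta\big(F_i(y)-z_i(x)\big),\qquad h_x(d)=\max_i\Theta\big(F_i(x)-z_i(x)+JF_i(x)d\big),$$
$$\chi(x)=-\min_d\big\{h_x(d)+\tfrac12\|d\|^2\big\}.\tag{5.1}$$
The function $h_x$ is convex, $\psi_x(x)=h_x(0)=0$, and $\chi\ge0$. Moreover, $\psi_x(y)\le0$ implies $F_U(y)\preceq^uF_U(x)$.

**Algorithm 1.**

- **Step 0.** Choose $x_0$, $\gamma\in(0,1)$, $\eta\in(0,\frac12]$ and $B_{0,i}\in\mathcal C_{++}$ for $i\in[p]$. Set $k=0$.
- **Step 1.** Compute $\chi_k=\chi(x_k)$, and stop if $\chi_k=0$. Put $\eta_k=\eta\min\{1,\chi_k^{1/8}\}$.
- **Step 2.** Find the minimizer $d_k$ and the minimum $\phi_k$ of
$$\varphi_k(d)=\max_i\Theta\big(F_i(x_k)-z_i(x_k)+JF_i(x_k)d+\tfrac12B_{k,i}[d]\big).$$
- **Step 3.** If $-\phi_k<\eta_k\max\{\chi_k,\|d_k\|^2\}$, replace $d_k$ by the minimizer in (5.1) and $\phi_k$ by $-\chi_k$.
- **Step 4.** Let $\tau_k$ be the largest $\tau\in\{1,\frac12,\frac14,\dots\}$ with $\psi_{x_k}(x_k+\tau d_k)\le\gamma\tau\phi_k$.
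- **Step 5.** Put $s_k=\tau_kd_k$, $x_{k+1}=x_k+s_k$ and $Y_{k,i}=JF_i(x_{k+1})-JF_i(x_k)$. If $Y_{k,i}s_k\succ0$, let $B_{k+1,i}$ be the barrier update of $B_{k,i}$ for $(s_k,Y_{k,i})$. Otherwise, put $B_{k+1,i}=B_{k,i}$. Increase $k$ and go to Step 1.

Step 3 is a safeguard in the spirit of [26]. Step 2 is well defined because $\varphi_k$ is strongly convex, and Step 4 is treated in the next lemma. Below, $c$ and $C$ are positive constants, independent of $k$, whose values may change.

**Lemma 5.1.** *Step 4 is well defined. For the iterates in any fixed bounded set,*
$$\|d_k\|^2\le C\chi_k^{3/4},\qquad\psi_{x_k}(x_{k+1})\le-c\chi_k^{5/4}.$$

*Proof.* After Step 3, we have
$$h_{x_k}(d_k)\le\phi_k\le-\eta_k\max\{\chi_k,\|d_k\|^2\}.\tag{5.2}$$
For the replaced direction, this follows from the strong convexity in (5.1). By convexity and (5.2),
$$-\chi_k\le h_{x_k}(\eta_kd_k)+\tfrac12\eta_k^2\|d_k\|^2\le-\tfrac12\eta_k^2\|d_k\|^2 .$$
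On a bounded set, $\chi$ is bounded, so $\eta_k\ge c\chi_k^{1/8}$. This proves the first estimate.

In particular, there is $\Lambda>0$ with $\nabla^2F_i\preceq\Lambda E$ on all the segments $[x_k,x_k+d_k]$ concerned. For $\tau\le1$,
$$\psi_{x_k}(x_k+\tau d_k)\le\tau\phi_k+\tfrac12\Lambda\tau^2\|d_k\|^2\le\tau\phi_k\Big(1-\frac{\Lambda\tau}{2\eta_k}\Big).$$
Thus $\tau_k$ exists and $\tau_k\ge c\eta_k$. Now (5.2) gives the second estimate. ∎

The next lemma adapts the local analysis of regular points in [4].

**Lemma 5.2.** *Let $\bar x$ be regular. For every sufficiently small closed ball $N$ centred at $\bar x$ and all $x,y,y'\in N$,*

(i) *$F_U(y)\preceq^uF_U(x)$ implies $\psi_x(y)\le0$;*

(ii) *$\psi_x(y')\le\psi_x(y)+\psi_y(y')$.*

*Moreover, $\chi(x)\to0$ as $x\to\bar x$ if $\bar x$ is stationary. Otherwise, $\chi$ is bounded away from zero near $\bar x$.*

*Proof.* For $i\notin\mathcal I(\bar x)$, the outcome $F_i(\bar x)$ is not weakly maximal. Hence, for small $N$, there is $c_0>0$ with $\Theta(F_i(y)-z_i(x))\le-c_0$ for all such $i$ and all $x,y\in N$.

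Partition $\mathcal I(\bar x)$ into groups $I_1,\dots,I_{\omega(\bar x)}$ of scenarios with equal outcomes at $\bar x$. By maximality and the closedness of $K$, for small $N$,
$$F_i(y)\not\preceq F_l(x)\qquad(i\in I_j,\ l\notin I_j,\ x,y\in N).\tag{5.3}$$
So a maximal outcome within a group is maximal in $F_U(x)$, and different groups give different outcomes. As $\omega(x)=\omega(\bar x)$, each group has exactly one maximal outcome $T_j(x)$, which is therefore its greatest outcome. By (5.3), $z_i(x)=T_j(x)$ for $i\in I_j$. After shrinking $N$, we obtain
$$\psi_x(y)=\max_j\Theta\big(T_j(y)-T_j(x)\big).$$
Now (i) follows from (5.3), and (ii) from sublinearity.

Finally, as $x\to\bar x$, the terms of $h_x(d)$ with $i\in\mathcal I(\bar x)$ equal $\Theta(JF_i(\bar x)d)+o(1)(1+\|d\|)$. The other terms are at most $-c_0+C\|d\|$. If $\bar x$ is stationary, this gives $h_x(d)\ge-o(1)(1+\|d\|)$, so $\chi(x)\to0$. Otherwise, one fixed short vector $d$ gives $h_x(d)+\frac12\|d\|^2\le-c$ near $\bar x$. ∎

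In particular, a regular point at which the algorithm stops is stationary. From now on, the sequence $\{x_k\}$ is assumed to be infinite.

**Theorem 5.1.** *Every regular accumulation point of $\{x_k\}$ is stationary.*

*Proof.* The continuous function $\Upsilon(x)=\max_i\Theta(F_i(x))$ satisfies $\Upsilon(x_{k+1})\le\Upsilon(x_k)+\psi_{x_k}(x_{k+1})$. The values $\Upsilon(x_k)$ decrease and have a convergent subsequence, so $\psi_{x_k}(x_{k+1})\to0$. By Lemma 5.1, $\chi_k\to0$ along every convergent subsequence of iterates. Lemma 5.2 completes the proof. ∎

**Theorem 5.2 (Superlinear convergence).** *Let $\bar x$ be a regular accumulation point of $\{x_k\}$. Suppose that each $H_i=\nabla^2F_i(\bar x)$ is $K$-positive definite and that each $\nabla^2F_i$ is Lipschitz near $\bar x$. Then:*

(i) *$x_k\to\bar x$, and no $x\neq\bar x$ near $\bar x$ satisfies $F_U(x)\preceq^uF_U(\bar x)$;*

(ii) *for large $k$, Step 3 makes no replacement and $\tau_k=1$;*

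(iii) *the ratios $r_k=\|x_{k+1}-\bar x\|/\|x_k-\bar x\|$ satisfy $\sum_kr_k^4<\infty$. Hence the convergence is Q-superlinear, and*
$$\|x_k-\bar x\|\le(C/k)^{k/4}\|x_0-\bar x\|\qquad(k\ge1).$$

*Proof.* By Theorem 5.1, $\bar x$ is stationary. So $\chi(\bar x)=0$, and $x_k\ne\bar x$ for all $k$. Take $N$ as in Lemma 5.2, so small that on $N$ the Hessians are Lipschitz and $\nabla^2F_i\succeq\mu E$, with $0<\mu\le1$. Each $\psi_x$ is then $\mu$-strongly convex on $N$. Put $g(x)=-\min_N\psi_x\ge0$. For $x,y\in N$,
$$g(y)\le g(x)+\psi_x(y),\qquad g(x)\le\chi(x)/\mu,\tag{5.4}$$
$$\psi_x(y)\le0\ \Longrightarrow\ \|y-x\|^2\le8g(x)/\mu.\tag{5.5}$$
The first inequality follows from Lemma 5.2(ii). For the second, put $d=y-x$ and note that
$$\mu\psi_x(y)\ge\mu h_x(d)+\tfrac12\mu^2\|d\|^2\ge h_x(\mu d)+\tfrac12\|\mu d\|^2\ge-\chi(x).$$
For (5.5), evaluate $\psi_x$ at $(x+y)/2$.

(i) Since $g(\bar x)=0$, the local efficiency of $\bar x$ follows from (5.5) and Lemma 5.2(i). The sets $F_U(x_k)$ decrease for $\preceq^u$, so $F_U(\bar x)\preceq^uF_U(x_k)$. Hence
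$$\|x_k-\bar x\|^2\le8g(x_k)/\mu\qquad\text{whenever }x_k\in N.\tag{5.6}$$

By (5.6) and Lemmas 5.1 and 5.2, there is $\epsilon>0$ such that $x_k\in N$ and $g(x_k)\le\epsilon$ imply $x_k+d_k\in N$. In that case $x_{k+1}\in N$, and (5.4) and Lemma 5.1 give
$$g(x_{k+1})\le g(x_k)-c\,g(x_k)^{5/4}.$$
Since $g(x)\to0$ as $x\to\bar x$, some iterate meets both conditions, and then all later ones do. Thus $g(x_k)^{-1/4}$ increases by at least $c/4$ at each later step. By (5.6), $\|x_k-\bar x\|=O(k^{-2})$. Also $\chi_k$, $\eta_k$ and $d_k$ tend to zero.

(ii) For large $k$, we have $Y_{k,i}=G_{k,i}s_k$, where
$$G_{k,i}=\int_0^1\nabla^2F_i(x_k+ts_k)\,dt\succeq\mu E,\qquad\delta(G_{k,i},H_i)=O(k^{-2}).$$
So no update is skipped from some index on, and Theorem 4.1(iii) applies. It gives $\alpha E\preceq B_{k,i}\preceq\beta E$ for some $\alpha>0$ and $\beta\ge1$.

The output of Step 2 therefore satisfies $-\phi_k\ge\frac\alpha2\|d_k\|^2$, by strong convexity. It also satisfies $-\phi_k\ge\chi_k/\beta$, because $\varphi_k(d/\beta)\le(h_{x_k}(d)+\frac12\|d\|^2)/\beta$. As $\eta_k\to0$, Step 3 is eventually inactive.

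Let $Q_i(y)=F_i(x_k)+JF_i(x_k)(y-x_k)+\frac12B_{k,i}[y-x_k]$ and $y_k=x_k+d_k$. Put
$$\theta_k=\max_i\frac{\|(B_{k,i}-H_i)d_k\|}{\|d_k\|}+\|x_k-\bar x\|+\|d_k\|.$$
Since $d_k$ is parallel to $s_k$, Theorem 4.1(iii) gives $\theta_k\to0$. By Taylor's formula,
$$\|F_i(y_k)-Q_i(y_k)\|\le C\theta_k\|d_k\|^2,\qquad\|JF_i(y_k)-JQ_i(y_k)\|\le C\theta_k\|d_k\|.\tag{5.7}$$
Hence, for large $k$,
$$\psi_{x_k}(y_k)\le\phi_k+C\theta_k\|d_k\|^2\le\gamma\phi_k,\tag{5.8}$$
and so $\tau_k=1$.

(iii) For large $k$, we now have $d_k=s_k$ and $y_k=x_{k+1}$. Consequently $\sum_k\theta_k^2<\infty$. The convex function
$$v\mapsto\max_i\Theta\big(Q_i(y_k)-z_i(x_k)+JQ_i(y_k)v\big)$$
equals $\phi_k$ at $0$. It is at least $\varphi_k(d_k+v)-\frac\beta2\|v\|^2\ge\phi_k-\frac\beta2\|v\|^2$, so convexity forces it to be at least $\phi_k$ everywhere. For $y_k+v\in N$, strong convexity and (5.7) give
$$\psi_{x_k}(y_k+v)\ge\phi_k-C\theta_k\|s_k\|^2-C\theta_k\|s_k\|\|v\|+\tfrac\mu2\|v\|^2 .$$
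Minimizing over $v$, we obtain $g(x_k)\le-\phi_k+C\theta_k\|s_k\|^2$. With (5.4) and (5.8), this yields $g(x_{k+1})\le C\theta_k\|s_k\|^2$. By (5.6),
$$\|x_{k+1}-\bar x\|^2\le C\theta_k\big(\|x_k-\bar x\|^2+\|x_{k+1}-\bar x\|^2\big).$$
Thus $r_k^2\le C\theta_k$ for large $k$, and $\sum_kr_k^4<\infty$. The last estimate follows, as in [13], from the arithmetic–geometric mean inequality. ∎

**Corollary 5.1.** *Let $p=1$. Suppose that $\nabla^2F_1$ is locally Lipschitz and $\nabla^2F_1\succeq\mu E$ on $\mathbb R^n$, with $\mu>0$. For every $K$, $x_0$ and $B_{0,1}$, Algorithm 1 either stops at an efficient point or converges Q-superlinearly to one.*

*Proof.* Every point is regular, and the iterates lie in the bounded set $\{x:F_1(x)\preceq F_1(x_0)\}$. By strong $K$-convexity, stationary points are efficient. Theorems 5.1 and 5.2 now apply. ∎

## 6. Illustrative Examples

**Example 6.1.** Take the cone $K=\{z:3z_1\ge z_2,\ 3z_2\ge z_1\}$ of [1, Example 5.1], with $n=2$. The form with components
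$$H^1=\begin{pmatrix}1&2\\2&10\end{pmatrix},\qquad H^2=\begin{pmatrix}1&0\\0&10\end{pmatrix}$$
is $K$-positive definite, since $3H^1-H^2$ and $3H^2-H^1$ are positive definite. Starting from $B^1=B^2=I$ with the pair $(\mathbf e_1,H\mathbf e_1)$, componentwise BFGS gives $B_+[\mathbf e_2]=(5,1)\notin K$. This cone is simplicial, so the change of coordinates in Theorem 3.1(i) repairs the update.

**Example 6.2.** For a Lorentz cone with $m\ge3$, the construction of Lemma 3.1 works with $b=\mathbf e_2$, $A=H_{4e}$ and the following data.

| $w_j$ | $c_j$ | $\lambda_j$ | $a_j$ |
|---|---|---|---|
| $\mathbf e_1\pm\mathbf e_2$ | $e$ | $-1/2$ | $3$ |
| $\mathbf e_1\pm\mathbf e_3$ | $2(\mathbf e_1\mp\mathbf e_3)$ | $1/2$ | $4$ |

Here $P=4$. So every secant update can turn the error $L$ into at least $(L^2+6L)/7$.

**Example 6.3.** Identify the three-dimensional Lorentz cone with the positive semidefinite $2\times2$ matrices. A form is then a triple $(B^{11},B^{12},B^{22})$ of symmetric matrices, and $Y$ has rows $y^{11},y^{12},y^{22}$.

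Nonnegative biquadratic forms in $2$ and $n$ variables are sums of squares [24]. Thus $\mathcal C$ is the image of the positive semidefinite $2n\times2n$ matrices under
$$\pi(X)=\big(X_{11},\tfrac12(X_{12}+X_{21}),X_{22}\big).$$
Partial minimization preserves self-concordant barriers [18, Section 5.1]. Hence $\Phi(B)=\min\{-\log\det X:X\text{ positive definite},\ \pi(X)=B\}$ is a barrier with $\nu=2n$.

Let $\hat B$ denote the minimizer. Then $\hat B^{-1}=\pi^*S_B$, so $\hat B_+$ minimizes $\operatorname{tr}(\hat B^{-1}X)-\log\det X$ subject to $\pi(X)s=Y$. With $\hat s=I_2\otimes s$, this constraint says that
$$X\hat s=Y_v:=\begin{pmatrix}y^{11}&y^{12}+v\\y^{12}-v&y^{22}\end{pmatrix}\quad\text{for some }v\perp s.$$
The matrix $M=\hat s^\top Y_v$ is positive definite and independent of $v$. Write $X=Y_vM^{-1}Y_v^\top+R$, where $R\hat s=0$. The objective separates into a function of $v$ and a function of $R$. Up to a constant, the latter does not depend on the data $Y_v$, so its minimizer can be read off from the case $Y_v=\hat B\hat s$. This gives
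$$\hat B_+=\hat B-\hat B\hat s(\hat s^\top\hat B\hat s)^{-1}\hat s^\top\hat B+Y_vM^{-1}Y_v^\top,\qquad v=\operatorname*{argmin}_{v\perp s}\operatorname{tr}\big(M^{-1}Y_v^\top\hat B^{-1}Y_v\big).$$
One may start from $\hat B_0=I_{2n}$. For this nonpolyhedral cone, the barrier update is therefore one linear least-squares problem followed by a block BFGS step [25].

## 7. Conclusion

We have determined how much of the BFGS update survives a change of the ordering cone. Monotonicity of the relative error survives exactly for simplicial cones. Preservation of the cone and the Dennis–Moré condition survive for all cones, and they yield a superlinearly convergent method for uncertain problems. For Lorentz cones of growing dimension, a cone-preserving update cannot learn at a polynomial rate in polynomial time unless P = NP. The study is theoretical, and the universal barrier is not proposed as a practical tool.

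The following questions remain open here.

- Is there an absolute constant $c_K$ in Theorem 3.1 that works for all nonsimplicial cones?
- Does Corollary 5.1 hold without the safeguard in Step 3?
- Which other nonpolyhedral cones have a closed-form barrier update?
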